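# The Parity of Almost Complementary Cycles

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

Let $q$ be a real $p$-vector and $M$ a real $p\times p$ matrix, $p\ge3$. The linear complementarity problem, which Cottle and Dantzig [4] call the fundamental problem, is to solve

$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\tag{1}$$

$$z_iw_i=0,\qquad i=1,\dots,p.\tag{2}$$

Let $Z$ be the set of $z$ satisfying (1). The variables $z_i$ and $w_i$ have *label* $i$. A point of $Z$ is a *$\beta$-point* if it satisfies (2) for all $i\ne\beta$. It is *almost complementary* if it is a $\beta$-point for some $\beta$; solutions of (1), (2) are included. A *$\beta$-edge* is an edge of $Z$ consisting of $\beta$-points. An extreme point is *nondegenerate* if exactly $p$ of the $2p$ variables vanish there. A *$\beta$-cycle* is a simple closed polygon of $\beta$-edges whose vertices are nondegenerate. Such a cycle is a connected component of the set of $\beta$-points, and $z_\beta w_\beta>0$ on it.

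The existence proofs of Lemke and Howson [13] and Lemke [12] follow a path of $\beta$-edges from a known end to an unknown one. Cottle and Dantzig [4, Examples 1 and 2] show that a path begun elsewhere may close up, in solvable and unsolvable problems alike. The later orientation theory [6, 17, 18, 19] gives opposite signs to the two ends of a path, and a cycle contributes nothing to its counts. We ask: *does a cycle prove the existence of anything?*

Cycles turn out to be of two kinds, which we call odd and even. We prove the following.

(a) If $Z$ is bounded, an odd $\beta$-cycle guarantees, for every $\gamma\ne\beta$, an extreme point off the cycle which is a $\beta$-point or a $\gamma$-point. For rational data the parity of a listed cycle can be computed in polynomial time (Section 2).

(b) An even cycle carries no such guarantee. For $p\ge5$ one can adjoin variables, not affecting the old equations near the cycle, so that the feasible set is bounded and no other $\gamma$-point remains for any of the original labels $\gamma$ (Section 3).

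(c) Given rational data with $Z$ bounded, and an odd cycle, finding an almost complementary extreme point off the cycle is PPA-complete (Section 4).

Papadimitriou's classes PPAD and PPA [14] describe existence proofs by directed and by undirected paths. Because complementary paths are oriented, the classical applications lie in PPAD, and bimatrix games are complete for that class [3]. Even the hairy ball theorem stays within PPAD [9]. By (c), the point promised by an odd cycle cannot be found by a polynomial reduction to such problems unless PPA = PPAD, an equality which fails relative to an oracle [2]. The familiar topological problems complete for PPA rest on a nonorientable space or an antipodal symmetry [1, 8, 10]. Here neither is assumed.

The parity is Pontryagin's invariant of a framed curve [15], applied to the equations $\min(z_i,w_i)=0$, $i\neq\beta$. Theorem 1 is a polyhedral counterpart of his theorem that this invariant vanishes on the boundary of a framed surface. To our knowledge the invariant has not been considered in complementary pivot theory. Our proof works with pairs of bases, and this is what gives membership in PPA when $p$ is part of the input.

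*Odd and even cycles*

Let $G_p$ be the space of $p\times p$ matrices with positive determinant, and $V_p$ the space of $(p-1)\times p$ matrices of rank $p-1$. Deleting a fixed row is a homotopy equivalence $G_p\to V_p$. We use two standard facts [11, 15].

(T1) For $p\ge3$, the fundamental group of $G_p$, and so of $V_p$, has order two. It is generated by a full turn in a plane.

(T2) For $n\ge3$, the group $\pi_{n+1}(S^n)$ has order two. It is generated by the iterated suspension of the Hopf map.

The *normal* of a variable is its gradient with respect to $z$: the $i$th unit row for $z_i$, and the $i$th row of $M$ for $w_i$. On an edge $E$ of a $\beta$-cycle, exactly one variable of each label $i\neq\beta$ vanishes identically. Their normals, in the order of the labels, form a matrix $A(E)\in V_p$. The matrices of consecutive edges differ in one row. The segment between them lies in $V_p$, since the $p$ normals at the common vertex are independent. The cycle thus determines a closed polygon in $V_p$.

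The cycle is *odd* if this polygon is contractible in $V_p$, and *even* otherwise. A fixed reordering of the rows does not affect the definition.

LEMMA 1. *Let $R$ be a $p\times p$ matrix with $R^2=I$ whose eigenvalue $-1$ has multiplicity $2k$. Let $P$ be a path from $A$ to $AR$ in $G_p$ or $V_p$. The loop formed by $P$ and $PR$ is contractible if and only if $k$ is even.*

*Proof.* Changing $P$ changes both halves by the same element of a group of order two, so the class of the loop does not depend on $P$. In a basis which diagonalizes $R$, join $I$ to $R$ by simultaneous half turns in $k$ planes. The resulting loop consists of $k$ full turns.

*Example 1.* In [4, Example 1],

$$w_1=1,\qquad w_2=z_1-1,\qquad w_3=3-z_1-z_2-z_3.$$

Here $Z$ is a tetrahedron on which $z_2+w_2+z_3+w_3=2$, and its four vertices form a 1-cycle. The affine map exchanging $z_2$ with $w_2$ and $z_3$ with $w_3$ carries the first half of the cycle to the second. Lemma 1 applies with $k=1$, so the cycle is even. There is no other almost complementary point.

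*Example 2.* Let $p=6$, write $s=z_1+\dots+z_5$, and take

$$\begin{aligned}
w_1&=-18+2s+z_6-z_1, & w_4&=22-2s-z_4,\\
w_2&=-12+2s-z_6-z_2, & w_5&=-2+2z_6-z_5,\\
w_3&=10-2z_6-z_3, & w_6&=1.
\end{aligned}$$

The following are consecutive vertices of a path of 6-edges.

| $(z_1,\dots,z_5)$ | $(w_1,\dots,w_5)$ | $z_6$ |
|---|---|---|
| (0, 2, 0, 6, 0) | (0, 0, 6, 0, 2) | 2 |
| (2, 0, 0, 6, 0) | (0, 0, 2, 0, 6) | 4 |
| (5, 0, 0, 4, 0) | (0, 1, 0, 0, 8) | 5 |
| (7, 0, 4, 0, 0) | (0, 7, 0, 0, 4) | 3 |
| (1, 0, 8, 0, 0) | (0, 5, 0, 4, 0) | 1 |

The next five are obtained by exchanging the first two columns, and then the path closes. Since $w_1+\dots+w_5=s$, the map $z\mapsto(w_1,\dots,w_5,z_6)$ is an involution exchanging the two halves of the cycle. The $(-1)$-eigenspace of its linear part is $s=z_6=0$, of dimension four. By Lemma 1 the cycle is odd.

The set $Z$ is bounded and $z_6w_6\ge1$ on it, so (a) predicts another extreme 6-point. One is $z=(7,0,0,0,4,3)$.

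## 2. THE PARITY THEOREM

Suppose for now that $Z$ is bounded and all its extreme points are nondegenerate. Fix two labels $\beta\ne\gamma$. A solution of (1), (2) lies on one $\beta$-edge and one $\gamma$-edge. Any other extreme $\beta$-point lies on two $\beta$-edges and no $\gamma$-edge, and similarly with $\beta$ and $\gamma$ exchanged. Hence these edges form disjoint closed polygons, which we call *tours*. A tour is a $\beta$-cycle, a $\gamma$-cycle, or an alternation of $\beta$-paths and $\gamma$-paths joined at solutions.

Renumber so that $\{\beta,\gamma\}=\{p-1,p\}$. On each edge $E$ of a tour, one variable of each label $1,\dots,p-2$ vanishes, together with one variable of label $\beta$ or $\gamma$. Their normals again form a matrix $A(E)$, and we define odd and even tours as before.

THEOREM 1. *If $Z$ is bounded and all its extreme points are nondegenerate, the number of odd tours is even.*

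The proof occupies the next three subsections. It uses the classical description of an oriented surface by permutations [7].

*Three permutations*

We use the same letter for a variable and its normal. A *corner* is an ordered list

$$d=(X;a,b),\qquad X=(x_1,\dots,x_{p-2}),$$

of the variables vanishing at an extreme point, such that $x_i$ has label $i$ and the matrix of normals has positive determinant. We also regard $d$ as a point of $G_p$. With $X$ fixed, write $[a,b]=\det(X;a,b)$.

The equations $X=0$ define a two-dimensional face of $Z$. Increase $a$ along its side $b=0$, and let $c$ be the blocking variable. Modulo the span of $X$, the vectors $a,b,c$ are successive inward normals of a convex polygon, so $[b,c]>0$. Put

$$\varphi(X;a,b)=(X;b,c).$$

This is a permutation of the corners. Each of its orbits goes once around a face and has at most $p+2$ members.

Call $(X;a,b)$ *outer* if $b$ has label $\beta$ or $\gamma$. The outer corners correspond one to one to the edges $X=0$, $b=0$ of the tours.

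Next we define $\rho(X;b,c)$. If $b$ has label $i\le p-2$, replace the entries $(x_i,b,c)$ in positions $i,p-1,p$ by $(b,c,x_i)$. This even rearrangement gives a corner. If $b$ has label $\beta$ or $\gamma$, put $\rho(X;b,c)=\varphi^{-1}(X;b,c)$. Finally, let $\alpha=\rho\varphi$.

The map $\alpha$ fixes the outer corners. On any other corner it acts, in positions $i,p-1,p$, by

$$(x_i;a,b)\mapsto(b;c,x_i)\mapsto(x_i;a,b),\tag{3}$$

since the second step runs back along the same edge. Thus $\alpha$ is an involution, and $\rho=\alpha\varphi^{-1}$ is a permutation.

The orbits of $\rho$ are of two types. If the last two entries $b,c$ have labels $i,j\le p-2$, then $i\ne j$ and the orbit, in positions $i,j,p-1,p$, is

$$(x_i,x_j;b,c),\quad(b,x_j;c,x_i),\quad(b,c;x_i,x_j),\quad(x_i,c;x_j,b).\tag{4}$$

Every remaining corner is outer or is the image of an outer corner under $\varphi$. From an outer corner $(X;a,b)$, the map $\rho^{-1}$ leads to $(X;b,c)$. If $c$ has label $\beta$ or $\gamma$, this is the outer corner of the next edge of the tour. If $c$ has label $i\le p-2$, one more step leads to that outer corner, which is $(c;x_i,b)$ in positions $i,p-1,p$. The remaining orbits of $\rho$ therefore correspond one to one to the tours.

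*The loops of the orbits*

We attach a path in $G_p$ to each step. For a step of $\varphi$, take the two segments

$$(X;a,b)\to(X;-c,b)\to(X;b,c).\tag{5}$$

Their determinants are $(1-t)[a,b]+t[b,c]$ and $((1-t)^2+t^2)[b,c]$, both positive for $0\le t\le1$. For a step of $\rho$ which rearranges three rows, take the straight segment; along it the determinant is multiplied by $(1-t)^3+t^3>0$. For any other step of $\rho$, take (5) backwards. For a step of $\alpha$, join the paths of its two factors.

Each orbit $O$ of $\varphi$, $\rho$ or $\alpha$ now has a loop. Put $\theta(O)=0$ if the loop is contractible and $\theta(O)=1$ otherwise.

LEMMA 2. *We have $\theta=1$ for the orbits of $\varphi$ and for the orbits* (3) *and* (4), *and $\theta=0$ for the fixed points of $\alpha$. The orbit of a tour has $\theta=0$ exactly when the tour is odd.*

*Proof.* Along an orbit of $\varphi$, the rows $X$ stay fixed and the last row winds once around the origin of the plane $\mathbb R^p/\operatorname{span}X$. The loop is a full turn. At a fixed point of $\alpha$, the loop is a path followed by its reverse.

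In (4), the last two steps repeat the row operations of the first two. The second half of the loop is therefore the image of the first under the linear involution which exchanges $x_i$ with $b$ and $x_j$ with $c$ and fixes the other rows. Lemma 1 applies with $k=1$.

In (3), the loop stays in $G_p$ when $c$ is moved within the half-space $[b,c]>0$. Move $c$ to $-a$. The second half is then the image of the first under the involution which exchanges $x_i$ with $b$, reverses $a$, and fixes the other rows. Again $k=1$.

For a tour, follow $\rho^{-1}$ and delete row $p-1$. The path (5) becomes the segment from $(X;b)$ to $(X;c)$. If $c$ has label $\beta$ or $\gamma$, this is a side of the polygon which defines the parity. Otherwise row $i$ and the last row pass through

$$(x_i;b)\to(x_i;c)\to(c;b),$$

whereas the defining polygon goes directly from the first pair to the third. The triangle between the two routes consists of the pairs

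$$\big((1-s)x_i+sc;\ (1-t)b+tc\big),\qquad s,t\ge0,\quad s+t\le1.$$

It lies in $V_p$ because $X,b,c$ are independent. Hence the loop of the orbit is contractible exactly when the defining polygon is.

*A graph whose odd nodes are the odd tours*

Order the corners lexicographically. For each corner choose a path in $G_p$ joining it to $I$. These paths close each step $d\to\pi(d)$, where $\pi$ is $\varphi$, $\rho$ or $\alpha$, into a loop with a class $\theta_\pi(d)\in\{0,1\}$. Modulo 2,

$$\theta(O)\equiv\sum_{d\in O}\theta_\pi(d),\qquad \theta_\alpha(d)\equiv\theta_\varphi(d)+\theta_\rho(\varphi d).\tag{6}$$

Define a multigraph $\Gamma$ as follows. For each of the three permutations there is a node for every orbit and a node for every unordered pair of distinct orbits.

For each unordered pair of distinct corners $d,d'$, consider three statements: $\varphi$ reverses the order of $d,d'$; $\rho$ reverses the order of $\varphi d,\varphi d'$; $\alpha$ reverses the order of $d,d'$. Each statement names a node, namely the orbit or pair of orbits of its permutation which contains the corners it mentions. Either none or exactly two of the statements hold. If two hold, join their nodes by an edge.

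For each single corner $d$, do the same with the statements

$$\theta_\varphi(d)=0,\qquad\theta_\rho(\varphi d)=0,\qquad\theta_\alpha(d)=1.$$

By (6), again none or exactly two hold.

*Proof of Theorem 1.* The number of inversions within an orbit $O$ has the parity of $|O|-1$. The number within the union of two orbits $O,O'$ has the parity of $|O|+|O'|-2$. Hence every node for a pair of orbits has even degree.

An orbit of $\alpha$ has degree congruent to $|O|-1+\theta(O)$, which is even by Lemma 2. An orbit of $\varphi$ or $\rho$ has degree congruent to

$$(|O|-1)+(|O|+\theta(O))\equiv1+\theta(O).$$

By Lemma 2, the nodes of odd degree are exactly the odd tours. A finite graph has an even number of such nodes.

COROLLARY. *Let $Z$ be bounded.*

(i) *If all extreme points are nondegenerate and* (1), (2) *has no solution, the number of odd $\beta$-cycles has the same parity for every $\beta$.*

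(ii) *If $C$ is an odd $\beta$-cycle and $\gamma\ne\beta$, some extreme point off $C$ is a $\beta$-point or a $\gamma$-point. Degeneracy off $C$ is allowed.*

*Proof.* In (i), every tour is a cycle. For (ii), replace $q$ by $q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$ with $\varepsilon>0$ small. The new problem is bounded and nondegenerate, and each of its feasible bases is feasible for the old one. The cycle $C$ persists with the same bases and the same parity, so there is a second tour. A basis on it gives the required point. That point is not on $C$, since each vertex of $C$ has only one basis.

*Computation of the parity*

THEOREM 2. *Whether a closed polygon in $G_p$ with rational vertices is contractible can be decided in polynomial time. Consequently, for rational data, the parity of a cycle can be computed in polynomial time from the list of its bases.*

*Proof.* The second statement follows from the first by applying it to the loop of the cycle's $\rho$-orbit, whose construction uses only the bases on the cycle. For the first, we lift cells of Gaussian elimination to the spin group, a device also used in [16].

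Let $\Delta_j$ be the $j$th leading principal minor. We first arrange that $\Delta_1\cdots\Delta_{p-1}$ is nonzero at the vertices and has only simple zeros on each side. If $J$ is upper Hessenberg with subdiagonal entries $-1$, the minors of $J+sI$ satisfy

$$\Delta_j=s\Delta_{j-1}+\sum_{i\le j}J_{ij}\Delta_{i-1},\qquad\Delta_0=1.$$

They can thus be prescribed as any monic polynomials of degrees $1,2,\dots,p$. Choose $J$ so that their roots, taken together, are $-1,-2,\dots,-p(p+1)/2$.

Replace the $k$th vertex $A_k$ by $(1-\varepsilon)A_k+\varepsilon(J+kI)$. The desired property holds if certain minors and resultants are nonzero. These are polynomials in $\varepsilon$ of polynomial degree, and they are nonzero at $\varepsilon=1$. So polynomially many trial values of $\varepsilon$ suffice. The determinant on the original polygon has a positive lower bound of polynomial bit length, so the trial values can be taken small enough to preserve the homotopy class.

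Where no $\Delta_j$ vanishes, a matrix factors uniquely as $LDU$, with $L,U$ unit triangular and $D$ diagonal. Each component of this set is contractible and contains one diagonal matrix of signs.

Where only $\Delta_j$ is allowed to vanish, there is a similar factorization with a nonsingular $2\times2$ block $B$ in positions $j,j+1$. Each component of this larger set has the homotopy type of a circle, given by the direction of the first row of $B$. At a zero of $\Delta_j$, the entry $B_{11}$ changes sign while $B_{12}\ne0$. The crossing is therefore homotopic to right multiplication of the current sign matrix by a half turn in the plane $j,j+1$. The sense $\sigma$ of the half turn is the sign of $B_{11}B_{12}$ just before the crossing.

In the spin group this half turn lifts to $\sigma g_j$, where

$$g_j^2=-1,\qquad g_jg_{j+1}=-g_{j+1}g_j,\qquad g_ig_j=g_jg_i\quad(|i-j|>1).$$

The product of these elements over all crossings, in order, is $\pm1$, and it is $+1$ exactly when the polygon is contractible. There are polynomially many crossings. Their order and senses are found by real root isolation, and the product is evaluated by the displayed rules.

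## 3. EVEN CYCLES

We now show that no further guarantee is hidden in an even cycle. The tools needed will also serve in Section 4.

*Networks*

A *network* is a sequence of *gates* $\zeta_k=l_k^+=\max(l_k,0)$, where $l_k$ is an affine function of the inputs and the earlier gates. Its outputs are affine functions of the inputs and gates. A gate is the same thing as a complementary pair

$$\zeta_k\ge0,\qquad\omega_k=\zeta_k-l_k\ge0,\qquad\zeta_k\omega_k=0.$$

LEMMA 3. *Let $C$ be a $\beta$-cycle. Take an ordered set of labels which omits $\beta$ and at least two others. Suppose the square submatrix $T$ of $A(E)$ belonging to these labels is unit lower triangular for every edge $E$ of $C$. Then the parity of $C$ can be read from the polygon whose vertices are the Schur complements of $T$ in the $A(E)$.*

*Proof.* A matrix of this form has full rank exactly when its Schur complement $S$ does. Keeping $S$ fixed, we can shrink the off-diagonal blocks to zero and $T$ to $I$. The inclusion $S\mapsto\operatorname{diag}(S,I)$ preserves full turns. Finally, when one row of the matrix moves along a segment, forward substitution shows that $S$ also moves along a segment.

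When the chosen labels are those of gates, $S$ is the Jacobian of the other vanishing variables after the gates have been eliminated.

A network is *shallow* if its gates depend only on the inputs. Every smooth map on a box can be approximated by a shallow network so that the error has arbitrarily small supremum and Lipschitz constant. To see this, approximate in the $C^1$ norm by polynomials, write these as linear combinations of powers of linear forms, and interpolate each power piecewise linearly. The error stays small in both senses if the constants in the gates are slightly changed, since this only moves the knots.

For $n\ge4$ define $H:\mathbb R^n\to\mathbb R^{n-1}$ by

$$H(x)=(x_1^2+x_2^2-1,\ x_1x_3-x_2x_4,\ x_2x_3+x_1x_4,\ x_5,\dots,x_n).$$

Its zeros form the unit circle of the $(x_1,x_2)$-plane. On the sphere $|x|^2=2$ it is the Hopf map when $n=4$, and it is homotopic without zeros to the iterated suspension of that map when $n>4$.

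LEMMA 4. *Let $\tilde H$ be piecewise linear, and let $\tilde H-H$ have sufficiently small supremum and Lipschitz constant on the ball $|x|\le2$. Then the zeros of $\tilde H$ in this ball form one simple closed curve. If the curve consists of finitely many arcs along each of which $\tilde H$ has a constant Jacobian, the polygon of these Jacobians is contractible in $V_n$.*

*Proof.* All zeros lie near the unit circle. On a small disc normal to the circle, $H$ is a diffeomorphism onto a neighborhood of $0$. By the contraction principle, $\tilde H$ has exactly one zero on each such disc, depending continuously on the disc.

The polygon of Jacobians stays close to the loop of Jacobians of $H$. At angle $t$ the first three rows of the latter are

$$2(\cos t,\sin t,0,0),\qquad(0,0,\cos t,-\sin t),\qquad(0,0,\sin t,\cos t),$$

padded with zeros, and the other rows are constant unit rows. This loop makes two full turns and is contractible.

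*Enlargements*

Let $C$ be a $\beta$-cycle of (1). Adjoin the gates of a network with input $z$ as new complementary pairs. Add to the right sides $q+Mz$ linear combinations of these gates which vanish for all $z$ near $C$. The cycle lifts to the new problem, whose matrix has $M$ as a principal submatrix. If the lift has nondegenerate vertices, we call the new problem an *enlargement along $C$*. We denote the lift by $C$ again. By Lemma 3 it has the same parity.

THEOREM 3. *Let $p\ge5$. A $\beta$-cycle $C$ is even if and only if some enlargement along $C$ has a bounded feasible set and has no $\gamma$-point off $C$ for any $\gamma\in\{1,\dots,p\}$.*

*Proof.* The corollary excludes such an enlargement when $C$ is odd. Suppose that $C$ is even, and take $\beta=p$. We first construct a continuous replacement $W(z)$ for $w(z)=q+Mz$, and then realize it by gates.

Put $\mu_i=\min(z_i,w_i)$ for $i<p$. Let $U\subset\mathbb R^p$ be a bounded open neighborhood of $C$ on which $z_p,w_p>0$ and on which $\mu$ vanishes only along $C$. Choose a piecewise linear function $\kappa$ which equals $-1$ outside a compact subset of $U$ and exceeds every $\mu_i$ on a smaller open neighborhood $U'$ of $C$. Choose a piecewise linear $\lambda$, with values in $[0,1]$, which is $0$ near $C$ and $1$ outside a compact subset of $U'$. For a small generic vector $a>0$, set

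$$\nu_i=\min(\mu_i,\kappa)-\lambda a_i,\qquad i<p.$$

Then $\nu=\mu$ near $C$, $\nu_i\le z_i$ everywhere, and $\nu_i\le-1$ outside $U$. Since $a$ is small, the zeros of $\nu$ off $C$ occur only where $\lambda=1$, and there $z_i\ge a_i$. Since $a$ is generic, they form a compact polyhedron $Y$ of dimension at most one. It lies in the open positive orthant.

The lines meeting both $Y$ and $C$ fill a set of dimension at most three. Hence there is a point $o>0$, not on $C$, such that the segments from $o$ to $Y$ miss $C$. They lie in the interior of a closed topological ball $B$, star-shaped about $o$, which is contained in the open orthant and misses $C$.

The restriction of $\nu$ to $\partial B$ defines an element of $\pi_{p-1}(S^{p-2})$. By (T2) we can redefine $\nu$ inside $B$ in one of two ways.

*Case 1.* There is no zero in $B$.

*Case 2.* On a small ball about $o$, the map $\nu$ is a rescaled copy of $H$ on $|x|\le3$, and it has no other zero in $B$.

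Take a continuous $\chi$, with values in $[0,1]$, which is $1$ near $C$ and is supported in $U\setminus B$ where $\nu=\mu$. Define

$$W_i=\nu_i+\chi\,(w_i-\mu_i)\quad(i<p),\qquad W_p=\chi w_p+1-\chi.$$

Then $W=w$ near $C$, $W_p>0$ everywhere, and $W_1\le-1$ outside $U\cup B$. Outside $B$ we have $\min(z_i,W_i)=\nu_i$, and inside $B$ we have $z_i>0$ and $W_i=\nu_i$. So $\min(z_i,W_i)=0$ exactly when $\nu_i=0$.

Let $\Sigma$ be the simplex $z\ge0$, $\sum z_i\le r$, with $r$ so large that $\sum z_i<r$ on $U\cup B$. Approximate $W-w$ on a box around $\Sigma$ by a shallow network $h$. The approximation is to be uniform and, in Case 2, to have an error of small Lipschitz constant on the copy of $|x|\le2$.

Independently of the accuracy, fix a bound $K$ for the $|h_i|$ and a network $m$ with two properties: $m<-K$ near $C$, and $m>K$ on the part of $\Sigma$ outside a compact subset of the interior of $\{\chi=1\}$. Put

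$$\tilde w_i=w_i+(h_i+m)^+-m^+.$$

The added term is $0$ near $C$, is $h_i$ where $m>K$, and always lies between $0$ and $h_i$. Thus $\tilde w$ equals $w$ on a fixed neighborhood of $C$ and approximates $W$ on $\Sigma$. For sufficient accuracy, the following hold on $\Sigma$:

- $\tilde w_p>0$;
- $\tilde w_1<0$ where $z_p=0$ or $\sum z_i=r$;
- the equations $\min(z_i,\tilde w_i)=0$, $i<p$, define just $C$, together in Case 2 with the curve of Lemma 4.

Subtract a large multiple of $(\sum z_i-r)^+$ from $\tilde w_1$. This makes $\tilde w_1$ negative on the rest of the orthant. Then adjoin a last gate $(\sum z_i+\sum\zeta_k-r')^+$, with $r'$ so large that its argument is negative over $\Sigma$, and subtract a large multiple of it from $\tilde w_p$. The inequalities of this gate, with $\tilde w_p\ge0$, bound the feasible set.

At a $\gamma$-point with $\gamma\le p$, all gates have their correct values. Feasibility then gives $z\in\Sigma$ and $z_p\tilde w_p>0$, so the point lies on one of the curves just described.

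The gates which enter the old equations have negative arguments near $C$. We may therefore shift the constants in the gates slightly, one after another, so that no argument vanishes on an interval of $C$, at an old vertex, or at a zero of an earlier argument. The lift of $C$ is then nondegenerate. In Case 1 we have the required enlargement.

In Case 2, perturb the constant vector to remove all degeneracy. For the labels $p-1$ and $p$ there are then exactly two tours. One is the even cycle $C$, and the other is odd by Lemmas 3 and 4. This contradicts Theorem 1, so Case 2 does not occur.

## 4. THE SEARCH FOR ANOTHER POINT

A search problem is in PPA if it reduces in polynomial time to the following: given a graph whose lists of neighbors are computed in polynomial time, and a node of odd degree, find another such node. The special case in which all degrees are at most two is already complete [14].

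Our input consists of rational $q,M$ with $Z$ bounded, and the list of bases of an odd $\beta$-cycle $C$. These conditions can be checked in polynomial time, by linear programming and Theorem 2.

THEOREM 4. *For such an input and any prescribed $\gamma\ne\beta$, the problem of finding an extreme $\beta$-point or $\gamma$-point off $C$ is in PPA.*

*Proof.* Remove degeneracy as in the corollary; an $\varepsilon$ of polynomial bit length suffices. Each of $\varphi,\rho,\alpha$ and their inverses is computed by at most one pivot. To join a corner $d$ to $I$, reduce it by a fixed rule of row additions to $\operatorname{diag}(1,\dots,1,\det d)$, and then rescale. Each operation is a segment in $G_p$. Theorem 2 then computes the classes $\theta_\pi(d)$.

Call an orbit *short* unless it belongs to a tour other than $C$. We can tell from any one of its corners whether an orbit is short, and if so we can list it in polynomial time. Whenever an edge of $\Gamma$ ends at a node involving an orbit that is not short, give that end a new node of its own, and discard the old node.

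All neighbors in the resulting graph can be listed in polynomial time, by examining the corners and pairs of corners in at most two short orbits. The node $C$ has odd degree. By the proof of Theorem 1, every other node of odd degree is one of the new nodes. Each of these exhibits a corner on another tour, and so gives the required point.

THEOREM 5. *For such inputs, the problem of finding any almost complementary extreme point off $C$ is PPA-complete. It remains so when all extreme points are nondegenerate,* (1), (2) *has no solution, and the length of $C$ is at most a suitable absolute constant.*

*Proof.* Membership follows from Theorem 4. For hardness, take a graph on $\{0,\dots,N-1\}$, with $N$ a power of two and degrees at most two. Its neighbors are given by a Boolean circuit, and $0$ is a leaf. We construct a map whose near-zeros identify other leaves, and then a complementarity problem in which every almost complementary point off $C$ gives a near-zero.

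*Step I: A continuous map.* For $u\in\mathbb R^4$ write $x=8u-(4,4,4,4)$, and put $e=(0,0,0,1)$. Let

$$g(u)=(\chi(x)H(x),\ \lambda(x)),$$

where $\chi,\lambda$ are smooth, $\chi=1$ for $|x|\le2$, $\chi=0$ for $|x|\ge3$, $\lambda=-1$ for $|x|\le1.2$, and $\lambda=1$ for $|x|\ge1.8$. Then $g$ has no zero, and $g=e$ on and outside the boundary of $[0,1]^4$.

In the space of points $(u,t)\in\mathbb R^5$, consider the cubes

$$Q_{ij}=[i,i+1]\times[0,1]^3\times[j,j+1],\qquad0\le i,j<N.$$

For each edge $\{i,j\}$ of the graph, $i<j$, draw a route straight from $Q_{ii}$ to $Q_{ji}$ and then straight to $Q_{jj}$. A facet is a *door* if an odd number of routes cross it. The facet $t=0$ of $Q_{00}$ is also a door. Whether a facet is a door can be decided from the neighbors of one node. A cube has an odd number of doors exactly when it is $Q_{ii}$ for a leaf $i\ne0$; call such a cube *terminal*.

Let $F$ be a copy of $g$ on each door and equal to $e$ on all other facets. If a cube has an even number of doors, the map on its boundary represents a sum of an even number of terms $\pm[g]$ in $\pi_4(S^3)$. By (T2) it extends over the cube without zeros. Fix one such extension for each of the finitely many arrangements of doors. For the odd arrangements fix arbitrary continuous extensions. Put $F=e$ on the rest of $\mathbb R^5_+$.

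The map $F$ has a bound and a modulus of continuity independent of the graph. It satisfies $F(u,0)=g(u)$, and there is an absolute constant $c\in(0,1)$ such that

$$\|F\|_\infty\ge c\quad\text{outside the terminal cubes},\tag{7}$$

$$F(u,t)\ne e\quad\Longrightarrow\quad0<u_j<N\ \text{ for all }j,\quad t<N.\tag{8}$$

*Step II: A network.* Fix a rational constant $\eta>0$ with $5\eta<c$, small enough that errors of $3\eta$ are admissible in Lemma 4.

The map $F^\circ(u,t)=F(u,t)-g(u)$ can be approximated on $[0,N]^5$, to any fixed accuracy, by a rational network $f^\circ$ of polynomial size. We use a median version of the sampling device of [5]. Take a grid of fixed mesh $1/L$, with $L$ a large power of two. A Boolean circuit gives approximate values of $F^\circ$ at the grid points, and gates can simulate this circuit. Gates with steep ramps extract the binary digits of the grid cell containing a point. They do so correctly unless some coordinate is within $1/(100L)$ of a multiple of $1/L$.

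Apply this to the eleven translates of the input by $k(1,\dots,1)/(20L)$, $0\le k\le10$. Each of the five coordinates spoils at most one translate. The coordinatewise median of the eleven results is therefore accurate, and gates can compute it.

Let $\tilde g$ be a fixed rational shallow approximation to $g$ on $[0,1]^4$, with error of small supremum and Lipschitz constant. For a small constant $\delta>0$, put

$$s=(t-\delta)^+,\qquad r=\min(Ns/\delta,N),\qquad u_j'=r-(r-u_j)^+,$$

$$f(u,t)=\tilde g(\min(u,1))+f^\circ(u',\min(s,N)),$$

where $\min(u,1)$ has coordinates $u_j-(u_j-1)^+$.

For $t\ge2\delta$ we have $u'_j=\min(u_j,N)$, and capping coordinates at $N$ does not change $F^\circ$. For $0\le t\le2\delta$, both $F^\circ(u,t)$ and $F^\circ(u',s)$ are small, since $F^\circ$ vanishes at $t=0$. Hence we can keep each approximation error below $\eta$ and arrange that

$$\|f-F\|_\infty\le\eta\quad\text{on }\mathbb R^5_+.\tag{9}$$

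Only the gate $s$ reads $t$, and $f(u,t)=f(u,0)$ for $t\le\delta$. Append four output gates $y_k=(f_k+K)^+$, where the constant $K$ exceeds $\sup\|f\|_\infty$. Then $f_k=y_k-K$.

*Step III: The complementarity problem.* The components of $z$ are $u_1,\dots,u_4$, two copies $\zeta,\zeta'$ of all the gates, and, for each $k$, two *comparison gates*

$$(\zeta_k-\zeta_k'-\varepsilon)^+,\qquad(\zeta'_k-\zeta_k-\varepsilon)^+.$$

Here $0<\varepsilon\le\eta$ will be chosen below. Let $D$ be the sum of the comparison variables, and let $y$ denote the outputs of the first copy. The complements of $u_1,\dots,u_4$ are

$$w_j=y_j-K\quad(j=1,2,3),\qquad w_4=K-y_4-D-\varepsilon\sum_i z_i.$$

Both copies receive the inputs $u$ and

$$t=\frac N\eta\Big(D+\sum_{j=1}^3(y_j-K)\Big).\tag{10}$$

All these expressions are affine in $z$, so they define a problem (1), (2). The inequality $w_4\ge0$ makes $Z$ bounded, and $t\ge0$ on $Z$.

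Consider any almost complementary point. At most one pair fails to be complementary, so at least one copy of the network has the correct values at $(u,t)$. Feasibility of the comparison pairs gives $|\zeta_k-\zeta_k'|\le\varepsilon+D$ for all $k$. Consequently

$$|y_k-K-f_k(u,t)|\le\varepsilon+D.\tag{11}$$

Thus $0\le w_4\le\varepsilon-f_4(u,t)$, and (9) gives $F_4(u,t)\le2\eta<1$. By (8) and (10),

$$0<u_j<N,\qquad t<N,\qquad D+w_1+w_2+w_3<\eta.\tag{12}$$

All components of $z$ therefore have a common bound of polynomial bit length, independent of $\varepsilon$. Choose $\varepsilon$ so that this bound implies $\varepsilon\sum z_i\le\eta$.

Now let the point be a $\gamma$-point with $\gamma\ne4$. Since $u_4>0$, we have $w_4=0$. By (12), $|y_k-K|\le2\eta$ for $k=1,\dots,4$. Then (9) and (11) give $\|F(u,t)\|_\infty\le5\eta<c$. By (7), the point $(u,t)$ lies in a terminal cube, and we obtain a leaf other than $0$.

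*Step IV: The odd cycle.* Perturb $q$ as in the corollary, by an amount much smaller than $\varepsilon$ and of polynomial bit length, so that all extreme points become nondegenerate. Every feasible basis of the perturbed problem is feasible for the unperturbed one. By Step III, an extreme $\gamma$-point with $\gamma\ne4$ therefore still yields a leaf other than $0$.

It remains to determine the 4-points of the perturbed problem. At such a point every gate has its correct value for its slightly shifted constant. The two copies agree within $\varepsilon/2$, so $D=0$. As before, $w_4\ge0$ gives $F_4(u,t^+)<1$, so all $u_j>0$ and $w_1=w_2=w_3=0$. By (10), $t$ is then a negative constant determined by the perturbation. Hence $s=0$ in both copies, $\lambda(x)<1$, and $|x|<1.8$.

For this $t$ and $|x|\le2$, the gates $s$, $(r-u_j)^+$ and $(u_j-1)^+$, and the comparison gates, all have negative arguments. The gates of $f^\circ$ are constant, and the output gates are positive. Thus $(w_1,w_2,w_3)$, as a function of $x$, is a shallow approximation to $H$ plus a small constant. By Lemma 4, its zeros form one closed curve near the unit circle. There $\lambda=-1$, so $u_4w_4>0$, and every point of the curve does give a 4-point.

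The 4-points therefore form a single cycle $C$, and (1), (2) has no solution. Along $C$ the rows belonging to the two gates $s$ are unit rows, so the feedback (10) does not appear in $A(E)$. The block of $A(E)$ belonging to the gates is thus unit lower triangular. By Lemmas 3 and 4, $C$ is odd.

Only the pairs in the two copies of the fixed network $\tilde g$ can change their vanishing member along $C$. Distinct edges have distinct sets of vanishing variables, so the length of $C$ is bounded by an absolute constant. We list $C$ in polynomial time by evaluating the other gates once and trying all choices for these pairs.

Any almost complementary extreme point off $C$ is a $\gamma$-point for some $\gamma\ne4$, and so yields a second leaf. This completes the reduction.
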